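# Sparse Quadratic Maximization and the Worst-Case Ratio of Its Semidefinite Relaxation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider the maximization of $x^TQx$ when the vector of squared variables must lie in a closed convex set. Zhang proved that the semidefinite relaxation has worst-case ratio at least $\alpha=0.87856\ldots$ if $Q$ is positive semidefinite with nonpositive off-diagonal entries. We improve this ratio to $\alpha+c/\Delta^2$, where $\Delta\ge1$ bounds the number of nonzero off-diagonal entries in a row of $Q$ and $c>0$ is a small absolute constant. The relaxation is unchanged, the convex set is arbitrary, and a randomized polynomial-time rounding achieves the bound. Off-diagonal entries of both signs are allowed, provided the comparison matrix of $Q$ is positive semidefinite. The order $1/\Delta^2$ is best possible for this relaxation, already for the maximum-cut problem. Finally, if $\Delta$ is fixed and the convex set is a polytope given as input, then it is $\mathcal{NP}$-hard to beat the worst-case ratio of the relaxation by any positive constant. The approximation threshold of this class is therefore $\alpha+\Theta(1/\Delta^2)$.

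**Key words:** Quadratic programming, semidefinite relaxation, randomized rounding, sparse matrices, hardness of approximation.

**AMS subject classification:** 90C20, 90C22, 90C26, 68Q17.

## 1 Introduction

Goemans and Williamson [11] showed that semidefinite relaxation approximates the maximum-cut problem within the ratio $\alpha=0.87856\ldots$. Zhang [22] carried this ratio over to Nesterov's model [17], in which $x^TQx$ is maximized subject to a convex constraint on the squared variables. His theorem applies when $Q$ is positive semidefinite and its off-diagonal entries are nonpositive, possibly after changing the signs of some variables. No larger constant holds for the whole class, by a construction of Feige and Schechtman [8]. Beating $\alpha$ for maximum cut is hard under the Unique Games Conjecture [14], and a proof of $\mathcal{NP}$-hardness has been announced in [18].

More is possible for maximum cut in graphs of degree at most $\Delta$. Feige, Karpinski and Langberg [6] obtained the ratio $\alpha+\Omega(1/\Delta^4)$ for unweighted graphs, and Hsieh and Kothari [13] obtained $\alpha+\Omega(1/(\Delta^2\log\Delta))$ with weights. Recently Buhai et al. [4] reached $\alpha+\Omega(1/(\Delta\log\Delta))$ and showed that this gain is optimal up to logarithmic factors under the Unique Games Conjecture.

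These three results strengthen the relaxation by triangle inequalities, which prevent two edges from leaving a vertex in opposite directions on the sphere. The inverse-square gain of Ghosh [10] for Boolean constraint problems assumes a separation of the same kind. In Zhang's model the diagonal of the matrix variable is free to move, and the triangle inequalities are then not convex constraints. For the plain relaxation, a better ratio is known on graphs with many edge-disjoint triangles [9]. We know of no earlier gain that depends on the degree alone, even for maximum cut.

This paper determines the order of that gain, for a class of matrices containing Zhang's. We prove three things.

- The plain relaxation has ratio at least $\alpha+c/\Delta^2$, for every convex constraint set. Since one may always take $\Delta=n-1$ for a matrix of order $n\ge2$, this improves the ratio $\alpha$ on every instance covered by Zhang's theorem.
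- There are maximum-cut instances on which its ratio is at most $\alpha+C/\Delta^2$.
- When the constraint set is an input polytope, no polynomial-time algorithm beats the worst-case ratio of the relaxation by a constant, unless $\mathcal P=\mathcal{NP}$.

For maximum cut itself, the algorithm of [4] keeps the better guarantee. Our results show that this guarantee cannot be obtained relative to the plain relaxation, and that it does not extend to Zhang's model unless $\mathcal P=\mathcal{NP}$.

Our notation is as follows. We write $X\succeq0$ for positive semidefiniteness, $\langle X,Y\rangle$ for the trace inner product, and $e$ for the all-one vector. Products $d\sigma$ and squares $x^2$ of vectors are taken entry by entry, and $D$ is the diagonal matrix with diagonal $d$. The standard normal density and distribution function are $\phi$ and $\Phi$. Gaussian vectors are standard, and logarithms are natural.

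## 2 Quadratic maximization

Let $\mathcal F\subseteq\Re^n$ be closed and convex, and let $Q=[q_{ij}]$ be symmetric. The problem and its relaxation are

$$
\begin{array}{lll}(QP)&\text{maximize}&x^TQx\\&\text{subject to}&x^2\in\mathcal F,\end{array}
\qquad\qquad
\begin{array}{lll}(R)&\text{maximize}&\langle Q,Z\rangle\\&\text{subject to}&\operatorname{diag}(Z)\in\mathcal F,\ Z\succeq0.\end{array}
$$

We assume that the optimal values $v(QP)\le v(R)$ are attained.

**Definition 2.1** *The comparison matrix $\bar Q$ has entries $\bar q_{ii}=q_{ii}$ and $\bar q_{ij}=-|q_{ij}|$ for $i\ne j$. For an integer $\Delta\ge1$, the class $\mathcal Q_\Delta$ consists of the symmetric matrices $Q$ with $\bar Q\succeq0$ and at most $\Delta$ nonzero off-diagonal entries in each row.*

Every such matrix is positive semidefinite, because $x^TQx\ge|x|^T\bar Q|x|$. If $Q\succeq0$ is almost OD-nonpositive in the sense of [22], then $\bar Q$ arises from $Q$ by changing signs of variables, so $\bar Q\succeq0$. Thus all matrices in the approximation results of [22, Theorems 4.1 and 4.2] are covered. So are diagonally dominant matrices with nonnegative diagonal and any sign pattern.

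Let $\alpha_\Delta$ be the infimum of $v(QP)/v(R)$ over all instances with rational $Q\in\mathcal Q_\Delta$ and $v(R)>0$. Our main result combines Theorem 3.1, Theorem 4.1 and Corollary 5.1 below.

**Theorem 2.1** *There are absolute constants $c,C>0$ such that*

$$\alpha+\frac c{\Delta^2}\le\alpha_\Delta\le\alpha+\frac C{\Delta^2}\qquad\text{for all }\Delta\ge1 .$$

*For fixed $\Delta$ and $\eta>0$, it is $\mathcal{NP}$-hard to approximate $v(QP)$ within the ratio $\alpha_\Delta+\eta$, given $Q\in\mathcal Q_\Delta$ and a polytope $\mathcal F$.*

We begin with the usual reduction to single edges. Let $Z$ be feasible for $(R)$ and put $d=\sqrt{\operatorname{diag}(Z)}$. Then $Z=DXD$ with $X_{ij}=v_i^Tv_j$ for unit vectors $v_i$, where $v_i$ is arbitrary if $d_i=0$. Call $\{i,j\}$ an *edge* if $i\neq j$ and $q_{ij}\ne0$, and put

$$b_{ij}=\operatorname{sign}(q_{ij}),\qquad t_{ij}=b_{ij}X_{ij}.$$

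**Lemma 2.1** *Let $\bar Q\succeq0$ and $\beta\le1$. Suppose that a random $\sigma\in\{-1,+1\}^n$ satisfies*

$$1+b_{ij}E[\sigma_i\sigma_j]\ge\beta(1+t_{ij})$$

*on every edge. Then $x=d\sigma$ is feasible for $(QP)$ and $E[x^TQx]\ge\beta\langle Q,Z\rangle$.*

**Proof.** We have $x^2=\operatorname{diag}(Z)\in\mathcal F$. Every symmetric $Y$ with unit diagonal satisfies

$$\langle Q,DYD\rangle=d^T\bar Qd+\sum_{i\ne j}|q_{ij}|d_id_j(1+b_{ij}Y_{ij}).$$

Compare $Y=E[\sigma\sigma^T]$ with $Y=X$, and use $d^T\bar Qd\ge0$. $\square$

Hyperplane rounding [11] takes $\sigma_i=\operatorname{sign}(\xi^Tv_i)$ for a Gaussian vector $\xi$. It gives $b_{ij}E[\sigma_i\sigma_j]=\frac2\pi\arcsin t_{ij}$, so its ratio on an edge is $h(t_{ij})$, where

$$h(t)=\frac{1+\frac2\pi\arcsin t}{1+t},\qquad -1<t\le1 .$$

This function tends to infinity as $t\to-1$. Its minimum $\alpha$ is attained only at $\rho=-\cos\theta$, where $\theta\in(2.331,2.332)$ solves $\tan(\theta/2)=\theta$. In particular $0.68<\rho<0.69$.

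## 3 An improved rounding

In this section we prove the lower bound in Theorem 2.1, in an algorithmic form.

**Theorem 3.1** *There is an absolute constant $c>0$ with the following property. Given $Q\in\mathcal Q_\Delta$ and a feasible solution $Z$ of $(R)$, a randomized polynomial-time procedure finds $x$ with $x^2=\operatorname{diag}(Z)$ and*

$$E[x^TQx]\ge\Big(\alpha+\frac c{\Delta^2}\Big)\langle Q,Z\rangle .$$

*Hence $v(QP)\ge(\alpha+c/\Delta^2)\,v(R)$ for every $\mathcal F$.*

As is customary, we count real arithmetic operations and Gaussian samples.

Like [6, 13], we reconsider only the vertices close to the random hyperplane. Those papers let the neighbors of such a vertex vote on its sign. Without triangle inequalities the votes may cancel exactly, so we proceed differently. If both ends of an edge are very close to the hyperplane, then the adjacent edges with this property are likely to lie almost in the same plane. Within a plane, one can do much better than hyperplane rounding by multiplying all angles by an integer. This last device comes from Goemans' rounding of two-dimensional solutions; see [2].

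Call $t\in[-1,1]$ *critical* if

$$|31\arccos t-8\pi|\le0.1,$$

and call an edge critical if $t_{ij}$ is. Critical numbers lie in $(0.68,0.7)$. Since $|31(\pi-\theta)-8\pi|<0.04$, they form a neighborhood of $\rho$. For a critical edge let

$$u_{ij}=\frac{v_j-X_{ij}v_i}{\sqrt{1-X_{ij}^2}}$$

be the unit tangent vector at $v_i$ pointing towards $v_j$.

Let $P$ be the homogeneous polynomial with $P(r\cos\psi,r\sin\psi)=r^{31}\cos31\psi$. For a Gaussian vector $\zeta$ and orthonormal vectors $v,u$, put

$$\tau(v,u)=\operatorname{sign}P(\zeta^Tv,\zeta^Tu).$$

With $\epsilon=10^{-6}/\Delta$, the new rounding is as follows.

1. Draw independent Gaussian vectors $\xi$ and $\zeta$, and put $g_i=\xi^Tv_i$.
2. If $i$ lies on a critical edge, choose a critical edge $\{i,j(i)\}$ minimizing $|\xi^Tu_{i,j(i)}|$, with ties broken by index, and put $\tau_i=\tau(v_i,u_{i,j(i)})$. Otherwise put $\tau_i=\operatorname{sign}(\zeta^Tv_i)$.
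3. Put $\sigma_i=\operatorname{sign}(g_i)$ if $|g_i|>\epsilon$, and $\sigma_i=\tau_i$ if $|g_i|\le\epsilon$.

The analysis needs two lemmas.

**Lemma 3.1** *The signs $\tau(v,u)$ have the following properties.*

*(i) $E[\tau(v,u)]=0$, and almost surely $\tau(v,-u)=\tau(v,u)=-\tau(-v,u)$.*

*(ii) If unit vectors $u,u'$ are orthogonal to $v$ and make an angle $\eta$, then $\Pr\{\tau(v,u)\ne\tau(v,u')\}\le31\eta/\pi$.*

*(iii) On a critical edge, $\Pr\{\tau(v_i,u_{ij})\ne b_{ij}\tau(v_j,u_{ji})\}\le0.1/\pi$.*

**Proof.** The polynomial $P$ is odd in its first argument and even in its second, which gives (i).

Up to a constant, $P$ is a product of 31 real linear forms. So the two signs in (ii) can differ only if, for one of 31 fixed angles $\beta$, the hyperplane $\zeta^\perp$ separates $v\cos\beta+u\sin\beta$ from $v\cos\beta+u'\sin\beta$. These unit vectors have inner product at least $\cos\eta$, so each of the 31 events has probability at most $\eta/\pi$.

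Replacing $v_j$ by $-v_j$ reverses $u_{ij}$ and leaves $u_{ji}$ unchanged. By (i), we may therefore assume in (iii) that $b_{ij}=1$. Put $\vartheta=\arccos t_{ij}$. Then

$$v_j=v_i\cos\vartheta+u_{ij}\sin\vartheta,\qquad u_{ji}=v_i\sin\vartheta-u_{ij}\cos\vartheta .$$

The polar angle $\psi$ of $(\zeta^Tv_i,\zeta^Tu_{ij})$ is uniformly distributed, and the two signs are those of $\cos31\psi$ and $\cos(31\psi-31\vartheta)$. They differ with probability $|31\vartheta-8\pi|/\pi$. $\square$

**Lemma 3.2** *On every critical edge, steps 1–3 give*

$$b_{ij}E[\sigma_i\sigma_j]\ge\frac2\pi\arcsin t_{ij}+\frac{\epsilon^2}{20}.$$

**Proof.** Write $b=b_{ij}$, $t=t_{ij}$ and $s=\sqrt{1-t^2}>0.71$. Let $B$ be the event that $|g_i|\le\epsilon$ and $|g_j|\le\epsilon$, and let $r(a)=\operatorname{sign}(a)1_{\{|a|\le\epsilon\}}$. The pair $(a,a')=(g_i,bg_j)$ is standard normal with correlation $t$.

By Lemma 3.1(i), $E[\tau_i\mid\xi]=E[\tau_j\mid\xi]=0$. Outcomes in which exactly one end uses its $\tau$-sign therefore contribute nothing, and

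$$
\begin{aligned}
bE[\sigma_i\sigma_j]&=E[(\operatorname{sign}a-r(a))(\operatorname{sign}a'-r(a'))]+bE[\tau_i\tau_j1_B]\\
&=\frac2\pi\arcsin t-2E[r(a)\operatorname{sign}a']+E[r(a)r(a')]+bE[\tau_i\tau_j1_B].
\end{aligned}\tag{3.1}
$$

The third term is nonnegative because $r$ is odd and $t>0$. For the second term,

$$2E[r(a)\operatorname{sign}a']=4\int_0^\epsilon\phi(a)\big(2\Phi(ta/s)-1\big)\,da\le t\,\frac{2\epsilon^2}{\pi s}.\tag{3.2}$$

The joint density of $(a,a')$ on $[-\epsilon,\epsilon]^2$ is at least $(2\pi s)^{-1}\exp(-\epsilon^2/(1-t))$, so

$$\Pr\{B\}\ge0.99\,\frac{2\epsilon^2}{\pi s}.\tag{3.3}$$

It remains to estimate $\tau_i\tau_j$ on $B$. On this event

$$|\xi^Tu_{i,j(i)}|\le|\xi^Tu_{ij}|\le(1+t)\epsilon/s\le3\epsilon .$$

Put $\eta=1/500$. Call a critical edge $\{i,l\}$ *remote* if $u_{il}$ makes an angle greater than $\eta$ with both $u_{ij}$ and $-u_{ij}$. Since $u_{il}\perp v_i$, the component of such a vector orthogonal to $v_i$ and $v_j$ has length at least $\sin\eta$. Given $(g_i,g_j)$, the variable $\xi^Tu_{il}$ is thus normal with standard deviation at least $\sin\eta$. There are at most $\Delta$ edges at $i$, so

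$$\Pr\{\{i,j(i)\}\text{ is remote}\mid B\}\le\frac{6\epsilon\phi(0)\Delta}{\sin\eta}<0.002 .$$

For any $\xi$ such that $\{i,j(i)\}$ is not remote, parts (i) and (ii) of Lemma 3.1 give

$$\Pr\{\tau_i\ne\tau(v_i,u_{ij})\mid\xi\}\le31\eta/\pi<0.02 .$$

The same bounds hold at $j$. As $\zeta$ is independent of $B$, part (iii) now yields

$$\Pr\{\tau_i\ne b\tau_j\mid B\}\le2(0.002+0.02)+0.1/\pi<0.1 .$$

Hence $bE[\tau_i\tau_j\mid B]\ge0.8$. By (3.1)–(3.3),

$$bE[\sigma_i\sigma_j]-\frac2\pi\arcsin t\ge\frac{2\epsilon^2}{\pi s}(0.99\cdot0.8-0.7)\ge\frac{\epsilon^2}{20}.\qquad\square$$

**Proof of Theorem 3.1:**

There is an absolute constant $\gamma\in(0,1-\alpha]$ such that $h(t)\ge\alpha+\gamma$ for all noncritical $t>-1$. Use steps 1–3 with probability $\gamma/4$, and hyperplane rounding otherwise.

The quantity $1+b_{ij}\sigma_i\sigma_j$ is never negative. On a noncritical edge we therefore have

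$$1+b_{ij}E[\sigma_i\sigma_j]\ge(1-\gamma/4)(\alpha+\gamma)(1+t_{ij})\ge(\alpha+3\gamma/4)(1+t_{ij}).$$

On a critical edge, Lemma 3.2 gives

$$1+b_{ij}E[\sigma_i\sigma_j]\ge\alpha(1+t_{ij})+\frac{\gamma\epsilon^2}{80}\ge\Big(\alpha+\frac{\gamma\epsilon^2}{160}\Big)(1+t_{ij}).$$

Lemma 2.1 completes the proof, with $c=10^{-12}\gamma/160$. $\square$

We have not optimized $c$, but it has to be small. Take $\mathcal F=\{e\}$ and $q_{ii}=2$ on a cycle of length four, with entry $-1$ on three edges and $+1$ on the fourth. Then $v(QP)=12$ and $v(R)\ge8+4\sqrt2$, so $\alpha_2<0.87868$.

## 4 A matching family of instances

We now show that the order of the gain cannot be improved.

**Theorem 4.1** *There is an absolute constant $C$ such that for every $\Delta\ge1$, some Laplacian matrix $Q\in\mathcal Q_\Delta$ of a graph with positive integer weights satisfies, with $\mathcal F=\{e\}$,*

$$0<v(QP)\le\Big(\alpha+\frac C{\Delta^2}\Big)v(R).$$

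We start from a Gaussian version of the Feige–Schechtman graph [8] and make it sparse by copying vertices and sampling, as in Trevisan [21]. Buhai et al. [4] and Ghosh [10] balance the sampling error against the loss suffered by cuts far from the optimal ones, and obtain an error of $1/\Delta$ times a logarithmic factor. We use this idea as well. The new step is to sample long walks along circles instead of single edges. Such a walk leaves a vertex in two opposite directions, and this removes the leading part of the sampling error.

Let $s=\sin\theta\in(0.72,0.74)$ and $A_0=\frac2\pi\arcsin\rho$, so that $\alpha=(1+A_0)/(1+\rho)$. For independent Gaussian vectors $\xi,\zeta\in\Re^N$, define the stationary sequence

$$\xi_t=\xi\cos t\theta+\zeta\sin t\theta,\qquad t\in\mathbb Z.$$

Note that $\xi_{\pm1}=-\rho\xi_0\pm s\zeta$. For a measurable $f:\Re^N\to[-1,1]$, write $f_t=f(\xi_t)$ and put

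$$
\begin{aligned}
A(f)&=-E[f_0f_1],\\
V(f)&=E[(1-f_0^2)(f_{-1}+f_1)^2]+E[(1-f_0^2)(1-f_1^2)],\\
H(f)&=E[\operatorname{ent}((1+f_0)/2)],
\end{aligned}
$$

where $\operatorname{ent}(p)=-p\log p-(1-p)\log(1-p)$. These will measure the mean value, the variance and the number of the cuts described by $f$.

All three are controlled by a weighted distance from $f$ to a half-space. For a unit vector $w$, put

$$z=w^Tx,\qquad\chi=\operatorname{sign}z,\qquad\omega=\min\{|z|,1\},\qquad u=f-\chi,\qquad\delta(f,w)=E[|u|\,\omega],$$

where $x$ is Gaussian. Observe that $|u|=1-\chi f\le2$ and $u=-\chi|u|$.

**Lemma 4.1** *Let $\delta=\delta(f,w)$. If $x,x'$ are Gaussian vectors with correlation $\rho$ or $-\rho$, then $E|u(x)u(x')|\le8\delta$. Moreover,*

$$V(f)\le104\,\delta,\qquad H(f)\le\beta\delta+1/\beta\quad\text{for all }\beta>0 .$$

**Proof.** Given $x$, the variable $z'=w^Tx'$ is normal with standard deviation $s$. Hence $\Pr\{|z'|\le|z|\mid x\}\le2\omega(x)$. By symmetry,

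$$E|u(x)u(x')|\le2E\big[|u(x)|\cdot2\cdot1_{\{|z'|\le|z|\}}\big]\le8\delta .$$

Since $1-f^2\le2|u|$, the second term of $V(f)$ is at most $32\delta$. For the first term we use

$$(f_{-1}+f_1)^2\le2\big(|\chi_{-1}+\chi_1|+|u_{-1}|+|u_1|\big).$$

The sum $\chi_{-1}+\chi_1$ vanishes unless $s|w^T\zeta|\le\rho|w^T\xi_0|$. Given $\xi_0$, this event has probability at most $\omega(\xi_0)$. The first term is therefore at most $4(2\delta+16\delta)=72\delta$.

Finally, $\operatorname{ent}(p)\le kp+\log(1+\exp(-k))\le kp+\exp(-k)$ for every $k$. By the symmetry of $\operatorname{ent}$ we may take $p=|u|/2$. With $k=2\beta\omega$ this gives

$$H(f)\le\beta\delta+E[\exp(-2\beta\omega)]\le\beta\delta+\exp(-2\beta)+\phi(0)/\beta\le\beta\delta+1/\beta .\qquad\square$$

The next lemma is a stability estimate for Borell's inequality at the correlation $\rho$. Related estimates are due to Eldan [5] and Heilman [12]. We derive the form we need from the following known facts.

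Let $[f,g]=E[f(x)g(x')]$, where $x,x'$ have correlation $\rho$. This bilinear form is positive semidefinite: it is diagonal in the Hermite basis, with weight $\rho^k$ in degree $k$. Nelson's inequality [16] states that $[f,f]\le\|f\|_{1+\rho}^2$. Mossel and Neeman [15, Corollary 1.9] proved a quantitative version of this statement:

(MN) *For every $\eta>0$ there is $\kappa_\eta>0$, independent of $N$, such that if $f:\Re^N\to[-1,1]$ has $Ef=0$ and $[f,f]\ge A_0-\kappa_\eta$, then $E|f(x)-\operatorname{sign}(\tilde w^Tx)|\le\eta$ for some unit vector $\tilde w$.*

Their half-space may be moved to pass through the origin, as we have done, because its measure is close to $1/2$.

**Lemma 4.2** *There is $\kappa\in(0,1]$, independent of $N$, such that every $f:\Re^N\to[-1,1]$ admits a unit vector $w$ with*

$$A(f)\le A_0-\kappa\,\delta(f,w).$$

**Proof.** Let $f_o$ and $f_e$ be the odd and even parts of $f$. Then $A(f)=[f_o,f_o]-[f_e,f_e]$ and $\delta(f,w)=\delta(f_o,w)$. So we may assume that $f$ is odd, and $A(f)=[f,f]$. Choose $w$ such that $E[xf(x)]$ is a nonnegative multiple of $w$. Write $x=(z,y)$ with $y\in w^\perp$, and let $\delta=\delta(f,w)$.

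We first treat small $\delta$. Below, $o(\delta)$ is uniform in $N$ and $f$. Since $[\chi,\chi]=A_0$,

$$[f,f]-A_0=2[u,\chi]+[u,u].$$

By the concavity of $\Phi$ on $[0,\infty)$,

$$2[u,\chi]=-2E\big[|u|\,(2\Phi(\rho|z|/s)-1)\big]\le-2(2\Phi(\rho/s)-1)\,\delta\le-1.2\,\delta .\tag{4.1}$$

The law of two standard normal variables with correlation $\rho$ has a density $k(z,z')$ with respect to the law of an independent pair. This density is continuous and $k(0,0)=1/s$. Fix $r\in(0,1)$ such that $|k-1/s|\le k/160$ on $[-r,r]^2$. Split $u=u'+u''$, where $u'=u1_{\{|z|\le r\}}$. We have $|u''|\le2$ and $E|u''|\le\delta/r$, so Nelson's inequality gives

$$[u'',u'']\le(2^\rho\delta/r)^{2/(1+\rho)}=o(\delta).\tag{4.2}$$

Put $U(y)=\int u'(z,y)\phi(z)\,dz$. By the choice of $r$ and Lemma 4.1,

$$[u',u']\le\frac1s[U,U]+\frac1{160}[|u|,|u|]\le\frac1s[U,U]+0.05\,\delta .\tag{4.3}$$

The function $U$ is odd, so its Hermite expansion gives

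$$[U,U]\le\rho\|E[yU]\|^2+\rho^3E[U^2].$$

Our choice of $w$ implies $E[yu]=0$, and hence $E[yU]=-E[yu'']$. The first term on the right is therefore at most $[u'',u'']=o(\delta)$.

For the second term, fix $y$. The function $u'(\cdot,y)\phi$ is bounded in absolute value by $2\phi(0)$, and it has opposite signs on the two half-lines. On one of them its absolute value thus has mass at least $|U(y)|$. A density on a half-line with mass $\mu$ and height at most $2\phi(0)$ has first absolute moment at least $\mu^2/(4\phi(0))$. Consequently

$$U(y)^2\le4\phi(0)\int|z|\,|u'(z,y)|\,\phi(z)\,dz,$$

and $E[U^2]\le4\phi(0)\delta$.

Since $4\phi(0)\rho^3/s<0.75$, inequality (4.3) gives $[u',u']\le0.8\,\delta+o(\delta)$. By (4.2) and the Cauchy–Schwarz inequality, the same bound holds for $[u,u]$. Together with (4.1), this provides an absolute $\delta_0>0$ such that $[f,f]\le A_0-0.3\,\delta$ whenever $\delta\le\delta_0$.

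Now let $\delta>\delta_0$, and put $\eta=\delta_0^2/2$. If $[f,f]\ge A_0-\kappa_\eta$, then (MN) gives $\|f-\operatorname{sign}(\tilde w^Tx)\|_2\le\delta_0$. Hence $\|E[xf]\|\ge\sqrt{2/\pi}-\delta_0$, and

$$\delta\le E[|z|(1-\chi f)]=\sqrt{2/\pi}-\|E[xf]\|\le\delta_0,$$

a contradiction. As $\delta\le2$, we conclude that $[f,f]\le A_0-\kappa_\eta\delta/2$. Take $\kappa=\min\{0.3,\kappa_\eta/2\}$. $\square$

The last lemma concerns a single walk.

**Lemma 4.3** *Let $\sigma_0,\ldots,\sigma_m$ be independent signs with means $\mu_t$, and put $\mu_{-1}=\mu_{m+1}=0$. For $S=-\sum_{t=0}^{m-1}\sigma_t\sigma_{t+1}$ and $0\le\lambda\le1/12$,*

$$\log E[\exp(\lambda S)]\le\lambda E[S]+3\lambda^2\Big(\sum_{t=0}^m(1-\mu_t^2)(\mu_{t-1}+\mu_{t+1})^2+\sum_{t=0}^{m-1}(1-\mu_t^2)(1-\mu_{t+1}^2)\Big).$$

**Proof.** With $\eta_t=\sigma_t-\mu_t$,

$$E[S]-S=\sum_t\eta_t(\mu_{t-1}+\mu_{t+1})+\sum_{t\text{ even}}\eta_t\eta_{t+1}+\sum_{t\text{ odd}}\eta_t\eta_{t+1}.$$

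Within each of the three sums, the terms are independent, centered and bounded by 4 in absolute value. Such a term $Y$ satisfies $E[\exp(-3\lambda Y)]\le\exp(9\lambda^2E[Y^2])$, because $\exp(a)\le1+a+a^2$ for $|a|\le1$. Apply Hölder's inequality with exponents $3,3,3$. $\square$

**Proof of Theorem 4.1:**

It suffices to treat large $\Delta$, since for bounded $\Delta$ we may take a single edge and enlarge $C$. Put $m=\Delta^2$.

*Construction.* As $N\to\infty$, the expected cosine of the angle between $\xi_0$ and $\xi_1$ tends to $-\rho$. For fixed $N$, the map $x\mapsto x/\|x\|$ can be approximated in $L^2$ by unit-vector-valued maps that are constant on the cells of a fine grid of Gaussian quantiles. We can therefore choose $N$, a partition of $\Re^N$ into cells $C_1,\ldots,C_K$ of equal Gaussian measure, and unit vectors $p_1,\ldots,p_K$, such that the map $p$ with value $p_k$ on $C_k$ satisfies

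$$-E[p(\xi_0)^Tp(\xi_1)]\ge\rho-\Delta^{-2}.\tag{4.4}$$

Replace each cell by a group of $L$ vertices, so that there are $n=KL$ vertices. Put

$$M=\frac{\Delta n}{8(m+1)},\qquad W=Mm\ge\frac{\Delta n}{16}.$$

For each sequence $\mathbf k=(k_0,\ldots,k_m)$, let $\pi(\mathbf k)$ be the probability that $\xi_t\in C_{k_t}$ for $t=0,\ldots,m$. Create $\lfloor M\pi(\mathbf k)\rfloor$ walks of this type. The $t$-th vertex of such a walk is chosen uniformly from group $k_t$, and all choices are independent. The steps of the walks form a multigraph with at most $W$ edges, possibly including loops.

Below, $o(W)$ refers to $L\to\infty$ with $\Delta,N,K$ fixed. The error from rounding down the numbers of walks is $o(W)$, uniformly over all cuts.

*Cuts.* For $\sigma\in\{-1,+1\}^n$, let $S(\sigma)$ be the sum of $-\sigma_i\sigma_j$ over all steps $\{i,j\}$. Let $f$ be the function whose value on $C_k$ is the mean of $\sigma$ over group $k$. There are $(L+1)^K$ possible functions $f$, and each arises from at most $\exp(nH(f))$ vectors $\sigma$.

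For fixed $\sigma$, the signs seen along a walk are independent, with means given by $f$. Apply Lemma 4.3 to each walk and sum over the types. The two end terms of its first sum total at most 2, so

$$\log E[\exp(\lambda S(\sigma))]\le W\big(\lambda A(f)+3\lambda^2V(f)+6\lambda^2/m\big)+o(W).$$

Take $\lambda=\kappa/624$ and $\beta=\lambda\kappa\Delta/32$, and let $\delta=\delta(f,w)$ with $w$ from Lemma 4.2. Lemmas 4.1 and 4.2 give

$$\lambda A(f)+3\lambda^2V(f)\le\lambda A_0-\frac{\lambda\kappa\delta}2,\qquad nH(f)\le W\Big(\frac{\lambda\kappa\delta}2+\frac{512}{\lambda\kappa\Delta^2}\Big).$$

The terms in $\delta$ cancel. Thus, for an absolute constant $C_1$,

$$E\Big[\sum_\sigma\exp(\lambda S(\sigma))\Big]\le(L+1)^K\exp\big(\lambda W(A_0+C_1\Delta^{-2})+o(W)\big).$$

By Markov's inequality, with probability at least $3/4$,

$$\max_\sigma S(\sigma)\le W(A_0+C_1\Delta^{-2})+o(W).\tag{4.5}$$

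*Degrees.* The number $Y$ of visits to a given vertex is a sum of independent Bernoulli variables, and $E[Y]\le M(m+1)/n=\Delta/8$. Hence $E[\exp Y]\le\exp(\Delta/4)$. As $y\exp(-y)$ decreases for $y\ge1$,

$$E[2Y1_{\{Y>\Delta/2\}}]\le\Delta\exp(-\Delta/2)\,E[\exp Y]\le\Delta\exp(-\Delta/4).$$

Delete every step incident to a vertex with more than $\Delta/2$ visits. The expected number of deleted steps is at most $16W\exp(-\Delta/4)$. So there is an outcome in which (4.5) holds and at most $32W\exp(-\Delta/4)$ steps are deleted. Fix it, discard the loops, and merge parallel edges into integer weights. The Laplacian $Q$ of the remaining graph belongs to $\mathcal Q_\Delta$.

*The ratio.* Deleting edges does not increase any cut, so (4.5) gives

$$v(QP)\le2W(1+A_0+C_1\Delta^{-2})+o(W).$$

For $(R)$, assign the vector $p_k$ to all vertices of group $k$. A step contributes at most 4 to the objective, and a loop contributes 0. By (4.4),

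$$v(R)\ge2W(1+\rho-\Delta^{-2})-128W\exp(-\Delta/4)-o(W).$$

For large $L$ the quotient is at most $(1+A_0)/(1+\rho)+O(\Delta^{-2})=\alpha+O(\Delta^{-2})$. $\square$

## 5 Quadratic maximization over polytopes

Theorem 4.1 limits only the relaxation $(R)$. We now show that when $\mathcal F$ is part of the input, every gap of $(R)$ is also a computational barrier. Raghavendra [19] proved a principle of this kind for constraint satisfaction problems under the Unique Games Conjecture. Here no conjecture is needed, and the sparsity of $Q$ is preserved exactly. The encoding of a two-prover game by linear constraints on probability vectors follows Feige and Lovász [7] and Bellare and Rogaway [3].

**Theorem 5.1** *Fix $\eta>0$ and an instance $(QP_0)$ with a rational symmetric matrix $Q_0$ and relaxation $(R_0)$. Consider instances of $(QP)$ in which $Q$ is block diagonal, with some number $J$ of copies of $Q_0$ and a zero block, and $\mathcal F$ is a nonempty polytope given by rational linear constraints. It is $\mathcal{NP}$-hard to distinguish between*

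$$v(QP)\ge J\,(v(R_0)-\eta)\qquad\text{and}\qquad v(QP)\le J\,(v(QP_0)+\eta).$$

We use the hardness of Label Cover [1, 20] in the following form. For every $\delta>0$ there are finite sets $\mathcal A$ and $\mathcal B$ for which the problem below is $\mathcal{NP}$-hard. The input is a bipartite graph with a map $\pi_{ij}:\mathcal A\to\mathcal B$ on each edge $(i,j)$. The left vertices receive labels from $\mathcal A$ and the right vertices from $\mathcal B$. An edge is satisfied if $\pi_{ij}$ sends the label of $i$ to the label of $j$. One has to decide whether some labeling satisfies all edges, or no labeling satisfies more than a fraction $\delta$ of them.

**Proof of Theorem 5.1:**

Let $r$ be the order of $Q_0$. For $y\in\Re^r_+$ put

$$G(y)=\max\{x^TQ_0x: x^2=y\}.$$

This is a maximum of $2^r$ continuous functions, so it is continuous. An optimal solution of $(R_0)$ can be written as $Z^*=\frac1r\sum_{l=1}^ra_la_l^T$, and $G(\operatorname{diag}(Z^*))\le v(QP_0)$. After a small perturbation, the vectors $a_l$ are rational and

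$$\frac1r\sum_lG(a_l^2)\ge v(R_0)-\eta,\qquad G(\bar y)\le v(QP_0)+\frac\eta3,\qquad\text{where }\bar y=\frac1r\sum_la_l^2 .\tag{5.1}$$

By continuity and compactness, there is $K>0$ such that every probability vector $p\in\Re^r$ satisfies

$$G\Big(\sum_lp_la_l^2\Big)\le G(\bar y)+\frac\eta3+K\|p-e/r\|^2 .\tag{5.2}$$

Take a Label Cover instance with $\delta=\eta/(3K)$. Introduce a probability vector $z_i$ on $\mathcal A$ for each left vertex, and a probability vector $z_j$ on $\mathcal B$ for each right vertex. For each edge $(i,j)$ impose

$$z_j(b)=\sum_{a:\,\pi_{ij}(a)=b}z_i(a),\qquad b\in\mathcal B.\tag{5.3}$$

For each edge $(i,j)$ and each map $\nu:\mathcal B\to\{1,\ldots,r\}$, introduce a block

$$y^{ij\nu}=\sum_{b\in\mathcal B}z_j(b)\,a_{\nu(b)}^2\in\Re^r_+ .$$

Let $J$ be the number of blocks, and let $\mathcal F$ be the polytope of all $(y,z)$ satisfying these constraints. Let $Q$ have a copy of $Q_0$ on each block and zeros on the $z$-coordinates. Since $r$ and $\mathcal B$ are fixed, the construction has polynomial size, and

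$$v(QP)=\max_{(y,z)\in\mathcal F}\ \sum_{(i,j),\,\nu}G(y^{ij\nu}).$$

If a labeling satisfies all edges, take the corresponding unit vectors for $z$. For a uniformly random $\nu$, each $y^{ij\nu}$ equals $a_l^2$ with $l$ uniformly distributed. By (5.1), $v(QP)\ge J(v(R_0)-\eta)$.

Suppose instead that no labeling satisfies more than a fraction $\delta$ of the edges, and let $(y,z)\in\mathcal F$. Label the vertices independently according to $z$. By (5.3), the edge $(i,j)$ is satisfied with probability $\|z_j\|^2$. The average of $\|z_j\|^2$ over the edges is therefore at most $\delta$.

Now $y^{ij\nu}=\sum_lp_la_l^2$ with $p_l=\sum_{b:\,\nu(b)=l}z_j(b)$. For a uniformly random $\nu$,

$$E\|p-e/r\|^2=(1-1/r)\|z_j\|^2 .$$

Averaging (5.2) over the blocks and using (5.1), we obtain $v(QP)\le J(v(QP_0)+\eta)$.

Finally, $\mathcal F$ can be empty only in this second case, and linear programming detects it. The reduction then outputs one copy of $Q_0$ with $\mathcal F=\{\bar y\}$, which satisfies the required upper bound by (5.1). $\square$

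**Corollary 5.1** *Fix $\Delta\ge1$ and $\eta>0$. Given $Q\in\mathcal Q_\Delta$ and a polytope $\mathcal F$, it is $\mathcal{NP}$-hard to approximate $v(QP)$ within the ratio $\alpha_\Delta+\eta$. For the ratio $\alpha+C/\Delta^2+\eta$, this holds even if $Q$ is a Laplacian matrix.*

**Proof.** The class $\mathcal Q_\Delta$ and its subclass of Laplacians are closed under forming block diagonal matrices and adding zero blocks. Apply Theorem 5.1, with a sufficiently small error, to an instance of ratio less than $\alpha_\Delta+\eta/2$ for the first claim, and to the instance of Theorem 4.1 for the second. $\square$

This completes the proof of Theorem 2.1. Solving $(R)$ estimates $v(QP)$ within the ratio $\alpha_\Delta$, up to the accuracy of the solver. Over polytopes, therefore, $\alpha_\Delta$ is exactly the threshold for estimating the optimal value. The rounding of Section 3 finds a feasible solution whose guaranteed gain over $\alpha$ is within an absolute constant factor of the best possible.
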